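# You Cannot Forget What You Did Not Remember: A $d^{1/4}$ Barrier for Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sekhari, Acharya, Kamath and Suresh showed that a learner storing $O(d^2)$ numbers can delete about $n/d^{1/4}$ of its $n$ examples with one Newton step, for any Lipschitz convex loss with a Lipschitz Hessian. They asked whether this can be improved, and whether a dimension-dependent lower bound exists.

We prove that the exponent $1/4$ is optimal for every learner whose trained model depends on the data only through the empirical risk. Such a learner may store any $s$ bits about the individual examples and unlearn in any way. On a loss whose parameters are absolute constants, it still deletes only $O(n(\log s)^{3/4}/d^{1/4})$ examples. No polynomial amount of memory therefore beats the Newton step by more than logarithmic factors. When the Lipschitz constant is $\Omega(d^{3/4})$, we prove a matching bound with no restriction on the learner.

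## 1 Introduction

A data holder who promises to honor deletion requests must decide at training time what to keep. The two extremes are understood. If all the data are kept, retraining removes a constant fraction of the examples at constant excess risk. If the holder relies on differential privacy and never updates the model, the limit is about $n/\sqrt d$ examples in dimension $d$.

Sekhari et al. (2021) found a point between these extremes. They store the empirical risk minimizer and the Hessian there, and answer a request with a noisy Newton step. This handles about $n/d^{1/4}$ deletions, with memory that depends neither on $n$ nor on the size of an example.

The exponent $1/4$ comes from a Taylor remainder, and one might expect a better method to remove it. The learner could smooth the loss, shape its noise, or store higher derivatives, gradient covariances or sketches. This leaves the following question.

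> *Can a learner delete substantially more than $n/d^{1/4}$ examples by remembering something better than the Hessian?*

**Our contributions.**

- We show that it cannot, for any *risk-based* learner: one whose trained model is a possibly randomized function of the empirical risk. The stored statistic and the unlearning algorithm are arbitrary. With $s$ bits of memory the deletion capacity is $O(n(\log s)^{3/4}/d^{1/4})$ (Theorem 1).
- For $L$-Lipschitz losses of constant curvature, the Newton step deletes about $n/(Ld^{1/4})$ examples. Once $L=\Omega(d^{3/4})$, this is optimal among *all* learners with polynomial memory, up to logarithmic factors (Theorem 2).

### 1.1 Related work

The $(\varepsilon,\delta)$ notion of deletion is due to Ginart et al. (2019). Newton removal was analyzed by Guo et al. (2020) for linear models, and by Sekhari et al. (2021) for general convex losses and population risk.

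Later work settled the two extremes of memory. Huang and Canonne (2023) proved that $n/\sqrt d$ is tight for algorithms without side information. Allouah et al. (2025) obtained capacity $\Omega(n)$ by optimizing over the retained data. Regehr, Kamath and Lowy (2026) nearly determined the minimax risk under unlimited storage, and sharpened the analysis of the Newton step. None of these results limits what a poly$(d)$-size statistic can do.

Ghazi et al. (2023) and Cherapanamjeri et al. (2025) prove memory lower bounds for unlearning in classification. Radić, Singhal and Sanyal (2026) bound what a given learner must memorize to reproduce its retraining targets. Cheng, Shomorony and Zhao (2027) show that local curvature can miss information needed after deletion. The last two works fix the retraining rule. Here the learner may redesign that rule to make deletion easy, and needs only constant excess risk.

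Our proof combines fingerprinting (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015) with the lower bound for indexing (Kremer, Nisan and Ron, 1999). Dinur et al. (2023) used fingerprinting for space lower bounds in differential privacy. Amir et al. (2021) studied the limits of learners that see only the empirical risk, in a setting without deletions.

## 2 Preliminaries

Let $\mathcal W\subset\mathbb R^d$ be a convex body, $\mathcal Z$ an instance space and $f:\mathcal W\times\mathcal Z\to\mathbb R$ a loss. Write $F$ for the population risk under a distribution $\mathcal D$, $F^*$ for its minimum, and $\widehat F_S$ for the empirical risk on a dataset $S$. Euclidean and Frobenius norms are both written $|\cdot|$.

**Assumption 1.** For every $z$, the function $f(\cdot,z)$ is $L$-Lipschitz on $\mathcal W$, its Hessian is $M$-Lipschitz in operator norm, and $\lambda I\preceq\nabla^2f(\cdot,z)\preceq3\lambda I$.

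These losses form a subclass of those treated by Sekhari et al., so our lower bounds apply to their class.

### 2.1 Unlearning

A *scheme* consists of a learner $A$, a statistic $T$ and an unlearner $\bar A$. All three are measurable, may be randomized, and know $f$ and the size of the dataset. On a request $U\subseteq S$, the scheme releases $\bar A(U,A(S),T(S))\in\mathcal W$. We call $\bar A(\emptyset,A(S),T(S))$ the *reference model* of $S$.

**Definition 1 (Deletion capacity, after Sekhari et al.).** A scheme *supports $m$ deletions* if the following hold.

1. For every $S\in\mathcal Z^n$ and $|U|\le m$, let $P$ be the law of the released model and $P'$ the law of the reference model of $S\setminus U$. Then $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.
2. For every $\mathcal D$ whose population minimizer is interior to $\mathcal W$,
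$$\mathbb E_{S\sim\mathcal D^n}\Big[\max_{|U|\le m}F(\bar A(U,A(S),T(S)))-F^*\Big]\le0.01 .$$

The *deletion capacity* is the largest such $m$.

### 2.2 Memory and risk-based schemes

A scheme *uses $s$ bits* if $(A(S),T(S))$ is encoded by an $s$-bit string. We count bits because one real number could encode the whole dataset.

**Definition 2.** A scheme is *risk-based* if the law of the reference model of $S$ is determined by $|S|$ and the function $\widehat F_S$.

This covers exact and regularized empirical risk minimization, output and objective perturbation, Gibbs sampling, and full-batch methods of any order. It places no condition on how $T(S)$ depends on the examples or on how nonempty requests are answered. It does not cover minibatch SGD or sharding.

## 3 Our results

### 3.1 The capacity of the Newton step

The benchmark is the guarantee of Sekhari et al., with smoothness used as in Regehr et al. (2026). Appendix B.1 recalls the proof.

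**Lemma 1.** Let $\lambda$ and $M$ be constants, $L\ge1$, $\varepsilon\le1$, $\delta\le1/2$, and let $n$ be at least a large constant times $L^2$. Under Assumption 1, the noisy Newton step is a risk-based scheme with $\widetilde O(d^2)$ bits and deletion capacity
$$\Omega\Big(\frac{n\sqrt\varepsilon}{L\,(d\log(1/\delta))^{1/4}}\Big).$$

### 3.2 A matching bound for risk-based schemes

**Theorem 1.** There are absolute constants $\lambda,L,M,C$ such that for all $s\ge d\ge2$ some loss on a convex body in $\mathbb R^d$ satisfies Assumption 1 and has the following property. If $\varepsilon\le1$, $\delta\le d^{-1/2}$ and $n\ge sd^2$, then every risk-based scheme using $s$ bits has deletion capacity at most
$$C\,\frac{n\,(\log s)^{3/4}}{d^{1/4}}.$$

Take constant $\varepsilon$, $\delta=1/\mathrm{poly}(d)$ in this range, and large $n$. The optimal risk-based capacity is then $\widetilde\Theta(n/d^{1/4})$ for every memory budget from $\widetilde O(d^2)$ to $\exp(\operatorname{polylog} d)$. Gaining a factor $d^{\eta}$ requires $\exp(\Omega(d^{4\eta/3}))$ bits.

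Some hypothesis on the learner is needed when $L$ is constant. In the spirit of Bourtoule et al. (2021) and Ullah et al. (2021), one can store a few models trained on tiny bootstrap samples and release the first whose sample avoids $U$. This reaches constant accuracy by discarding almost all the data. When $L$ is large, tiny samples no longer suffice, and the hypothesis can be dropped.

### 3.3 A matching bound for all schemes

**Theorem 2.** There is an absolute constant $C$ such that for $d\le s\le2^{d/C}$ and $L\ge Cd^{3/4}$, some loss on a Euclidean ball in $\mathbb R^d$ satisfies Assumption 1 with $\lambda=1/2$, $M=1$ and has the following property. If $\varepsilon\le1$, $\delta\le0.01$ and $n\ge L^5$, then every scheme using $s$ bits has deletion capacity at most
$$C\,\frac{n\,(\log 2s)^{3/4}}{L\,d^{1/4}}.$$

The proof is a direct sum of indexing problems (Appendix B.2). Its domain has radius about $d^{1/4}$, which constant $L$ and $\lambda$ do not permit. Theorem 1 needs a different construction.

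## 4 The hard instance

The learner's target is a Gaussian matrix $\theta$. We cut the loss into pieces, each carrying its own noisy observation of $\theta$, so that an accurate model must correlate with the noise. Each piece sits among $R\gg s$ interchangeable candidates, and the deletion request decides which candidate is real. The memory is written before that decision, so the released model cannot correlate much with the noise.

The difficulty is that switching candidates may change the empirical risk only slightly. The rivals of a piece must then carry almost the same signal, so they reveal $\theta$ and need rivals of their own. We close this recursion with a tree whose weights decay slowly to zero.

**Parameters.** Let $R$ be the least power of two with $R\ge sd$, and let $G=\mathbb F_2^{\log_2R}$. For a constant $C_0$ chosen last, let $K$ be the largest integer with $2\ell b\le d$, where
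$$r=1/K,\qquad \ell=K^2,\qquad b=\lceil C_0\,\ell\log R\rceil .$$
Appendix A supplies two standard objects.

- Unit vectors $z_c\in\{\pm k^{-1/2}\}^k$ for $c\in G$, with $k=O(\log R)$ and $|\langle z_c,z_{c'}\rangle|\le1/2$ for $c\ne c'$. Each coordinate of $\sqrt k z_c$ is a character of $G$.
- A matrix $Q\in\mathbb R^{\ell\times\ell_0}$ with orthonormal columns and $\ell_0\ge c_0\ell$. Its rows $q_i$ satisfy $\sum_{i\in I}q_iq_i^\top\succeq \frac1{25}I_{\ell_0}$ whenever $|I|\ge3\ell/4$.

We will rule out $4nr\sqrt k$ deletions, which gives Theorem 1. We may assume that $K$ exceeds any fixed constant and that $r\sqrt k\le1/16$, since otherwise the theorem is trivial for large $C$. Constants in $O(\cdot)$ below do not depend on $C_0$.

**The loss.** A parameter is $w=(x,y)$, with $x_1,\dots,x_\ell\in\mathbb R^b$ and $y\in\mathbb R^{\ell_0\times b}$. The domain is given by $|x_i|\le(1+10^{-5})r$ and $\|y\|_{\rm op}\le r$. Leftover coordinates range over a unit ball and are otherwise ignored. Thus $|w|\le2$.

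Let $\|h\|_{C^3}$ be the supremum on $\mathcal W$ of the absolute derivatives of $h$ of orders $0$ to $3$ along unit directions. Set
$$\mathcal Z=\{\langle g,\cdot\rangle+h':\ |g|\le2,\ \|h'\|_{C^3}\le1/2\},\qquad f(w,h)=2\lambda\big(\tfrac12|w|^2-h(w)\big).$$
The set $\mathcal Z$ is convex, and Assumption 1 holds with $L,M=O(\lambda)$.

**Sites.** A *direction* is a string $a\in G^K$, and $\nu(a)$ is its number of leading zeros. A *letter* is a pair $(a,c)$ with $c\in G\setminus\{0\}$. A *site* is a word $v=(a_1,c_1)\cdots(a_t,c_t)$ in which only the first direction may be $0$. The empty word is the *root* $o$. Define
$$\mathrm{col}(v)=\sum_jc_j,\qquad \mathrm{wt}(v)=\Big(1-r\sum_j\big(K+1-\nu(a_j)\big)\Big)_+ .$$
We call these the color and the weight. The *level* of $v\ne o$ is $\nu(a_1)$. A site of positive weight has fewer than $K$ letters, and a site of level $0$ has weight $0$.

**Moves.** There are $\ell+2$ *moves* $\mu$. Each is an action $(\tau_{\mu,c})_{c\in G}$ of $G$ on the sites, so each $\tau_{\mu,c}$ is an involution.

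- *Row moves* $\mu=i\in[\ell]$. Write a site as $(0,c')v$, where $v$ has no direction $0$ and $(0,0)v$ means $v$. Then $\tau_{i,c}$ sends it to $(0,c'+c)v$.
- *Level moves* $\mu\in\{\text{even},\text{odd}\}$. For $j\in[K]$, let $\mathcal A_j$ be the set of directions $(0^{j-1},c',a')$, where $c'\in G$ and $a'$ is empty or begins with a nonzero symbol. Such a direction has $\nu=j$ if $c'=0$ and $\nu=j-1$ otherwise, so the sets $\mathcal A_j$ of equal parity are disjoint. If the first direction of a site lies in $\mathcal A_j$ with $j$ of parity $\mu$, then $\tau_{\mu,c}$ adds $c$ to its $j$-th symbol. Other sites are fixed.

A move changes weights by at most $r$ and lengths by at most one. Row moves add $c$ to the color, and level moves preserve it.

**Placement.** Independently for each row $i$, we map the sites to the sphere of radius $r$ in $\mathbb R^b$. The point $p_i(o)$ is uniform. For each site $v$ and each direction $a$ allowed after $v$, draw a uniform linear isometry $O:\mathbb R^k\to\mathbb R^b$ subject to $rOz_0=p_i(v)$, and put $p_i(v(a,c))=rOz_c$.

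Let $p^{\mu,c}$ be obtained by replacing $p_i$ with $p_i\circ\tau_{\mu,c}$. This is done in row $i$ alone if $\mu=i$, and in all rows for a level move. Call $p$ *$t$-separated* if, in each row, the sites with at most $t$ letters lie at mutual distance at least $r/2$.

**Pieces.** Let $p$ be $(K-1)$-separated. Fix a smooth radial bump $\chi$ with values in $[0,1]$, equal to $1$ up to radius $1/10$ and to $0$ beyond $1/5$. Put $\chi_{i,v}(x)=\chi((x_i-p_i(v))/r)$. The *cell* of $v$ in row $i$ is the closed ball of radius $r/5$ about $p_i(v)$.

Fix smooth steps $\Phi$ and $\Psi$ that rise from $0$ to $1$ on $[1-2\cdot10^{-4},\,1-10^{-4}]$ and on $[0.9,0.95]$ respectively. Define the cutoff
$$\phi(x)=\beta(x)\,\Psi\Big(\frac1\ell\sum_i\chi_{i,o}(x)\Big),\qquad\beta(x)=\mathbb E\,\Phi\Big(\frac2\ell\sum_i\varsigma_i\Big),\tag{1}$$
where the $\varsigma_i$ are independent signs with means $\langle x_i,p_i(o)\rangle/(2r^2)$. Let $\phi_i$ be the same expression with $p_i(o)$ and $\chi_{i,o}$ replaced by $0$. Put
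$$\Lambda=\mathrm{diag}_i\Big(\sum_v\mathrm{wt}(v)\chi_{i,v}(x)\Big),\qquad Y=\Lambda Q(Q^\top\Lambda Q)^{-1}y .$$
The inverse exists on the supports of the cutoffs (Appendix C.3). We use $Y$ only multiplied by a cutoff, and such a product is $0$ elsewhere.

The row $Y_i$ vanishes unless $x_i$ lies in the cell of a site $v$ of positive weight. In that case we split $\phi$ in two:
$$(\phi_i^{\rm row},\phi_i^{\rm lev})=\begin{cases}(\phi,\,0)&v=o,\\(\phi_i,\,\phi-\phi_i)&v\ne o,\ \mathrm{col}(v)=0,\\(0,\,\phi)&\mathrm{col}(v)\ne0.\end{cases}$$
The piece of row move $i$ is $e_i^p=\phi_i^{\rm row}Y_i\in\mathbb R^b$. The piece of a level move $\mu$ is $e^p_\mu=\sum\phi_i^{\rm lev}q_iY_i^\top\in\mathbb R^{\ell_0\times b}$, summed over the rows whose site has level of parity $\mu$. The pieces are smooth, because $Y_i$ contains the bump of its cell as a factor. Since $Q^\top Y=y$,
$$\sum_iq_i(e_i^p)^\top+e^p_{\rm even}+e^p_{\rm odd}=\phi(x)\,y.\tag{2}$$

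**The random instance.** Draw independent standard Gaussian arrays $\theta\in\mathbb R^{\ell_0\times b}$ and $\xi_{\mu,c}$, where the *label* $\xi_{\mu,c}$ has the shape of $e_\mu^p$. Write $\omega=(p,\theta,\xi)$ and $x^*=(p_i(o))_i$, so $|x^*|=1$. Let $r_\mu=r$ for row moves and $r_\mu=r^2$ for level moves. For $K$-separated $p$ and a small constant $\gamma\le1/8$, define
$$H_\omega=\frac r{\sqrt b}\Big(\phi(x)\langle\theta,y\rangle+\sum_\mu r_\mu\sum_{c\in G}\big\langle\xi_{\mu,c},\,e_\mu^{p^{\mu,c}}\big\rangle\Big),\qquad h_\omega=\langle x^*,x\rangle+\gamma H_\omega.\tag{3}$$

Let $H_\omega^\mu$ be the contribution of move $\mu$ to $H_\omega$. Obtain $\omega^{\mu,c}$ from $\omega$ by replacing $p$ with $p^{\mu,c}$ and each $\xi_{\mu,c'}$ with $\xi_{\mu,c'+c}$. This only permutes the terms of $H^\mu_\omega$.

Let $\Xi_i$ consist of the $3R$ vectors $\xi_{i,c}$, $\xi_{{\rm even},c}^\top q_i$ and $\xi_{{\rm odd},c}^\top q_i$. Call $\omega$ *good* if:

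- $p$ is $(K+1)$-separated;
- $\|\theta\|_{\rm op}\le3\sqrt b$; and
- every $\ell\times b$ matrix whose $i$-th row lies in $\Xi_i$ for all $i$ has operator norm at most $3\sqrt b$.

The following lemmas are proved in Appendix C.

**Lemma 2.** Each $\omega^{\mu,c}$ has the law of $\omega$, and $\omega$ is good with probability at least $1-1/d$.

The main technical step is that all $R$ versions of a move are small simultaneously.

**Lemma 3.** Let $p$ be $(K+1)$-separated and let $\mu$ be a move. There are functions $V$ and $B_c$ and a function-valued linear map $J$, none depending on the labels $\xi_{\mu,\cdot}$, such that
$$H_{\omega^{\mu,c}}=H_\omega^\mu+V+J(z_c)+B_c\qquad\text{for all }c\in G.$$
If $\omega$ is good, then $\|H_\omega\|_{C^3}=O(1)$, $\|J(z)\|_{C^3}=O(r|z|)$, and $\|\sum_c\pm B_c\|_{C^3}=O(r)$ for every choice of signs.

Let $m_0$ be the least multiple of $kR$ with $m_0\ge nr\sqrt k$. Since $n\ge sd^2$, we have $m_0\le2nr\sqrt k\le n/8$. Put $n'=n-2m_0$.

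**Lemma 4.** Let $\gamma$ be a small enough constant. For every good $\omega$ and move $\mu$ there are a dataset $S\in\mathcal Z^n$ and requests $(U_c)_{c\in G}$ of size $2m_0$ such that the examples in $S\setminus U_c$ average to $h_{\omega^{\mu,c}}$. The positions and contents of $U_c$ do not depend on $\xi_{\mu,\cdot}$.

**Lemma 5.** Put $\bar\theta=r\theta/\sqrt b$. If $\omega$ is good, the minimizer of $f(\cdot,h_\omega)$ is interior, and its $y$-part is within $O(r)$ of $\gamma\bar\theta$.

Suppose now that a risk-based scheme with $s$ bits supports $2m_0$ deletions. Let $\tilde y$ be the $y$-part of the reference model of $n'$ copies of $h_\omega$. If $h_\omega$ is undefined or lies outside $\mathcal Z$, set $\tilde y=0$.

**Lemma 6.** For every move $\mu$ and every measurable map $g$ with $|g|\le1$, we have $\mathbb E\langle g(\tilde y),\xi_{\mu,0}\rangle\le8$.

**Proof of Theorem 1.** By (2) and (3), $h_\omega$ depends on $\theta$ and the labels $\xi_{\mu,0}$ only through
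$$\theta^\top q_i+r\xi_{i,0}\ \ (i\in[\ell]),\qquad\theta+r^2\xi_{{\rm even},0},\qquad\theta+r^2\xi_{{\rm odd},0}.$$
The Gaussian matrix
$$\Gamma=\theta-K\sum_iq_i\xi_{i,0}^\top-K^2(\xi_{{\rm even},0}+\xi_{{\rm odd},0})$$
is uncorrelated with all of these. It is therefore independent of $(p,h_\omega)$, and $\mathbb E\langle\tilde y,\Gamma\rangle=0$. On the domain, $|y^\top q_i|\le r$ and $|y|\le1$. Lemma 6 now gives
$$\mathbb E\langle\tilde y,\theta\rangle\le 8K\ell r+16K^2=24K^2.\tag{4}$$

For the opposite bound, fix a good $\omega$. Lemma 4 shows that $h_\omega\in\mathcal Z$. Let $\mathcal D$ be the point mass at $h_\omega$, whose minimizer is interior by Lemma 5, and delete any $2m_0$ examples. By accuracy and Markov's inequality, the released model is farther than $t$ from the minimizer with probability at most $0.02/(\lambda t^2)$. For the reference model this probability is at most $0.06/(\lambda t^2)+\delta$.

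The domain has diameter at most $4$, and bad $\omega$ contribute $O(d^{-1/2})$ to $\mathbb E|\tilde y-\gamma\bar\theta|^2$ by Cauchy–Schwarz. For a large enough constant $\lambda$ and large $K$, Lemma 5 therefore gives $\mathbb E|\tilde y-\gamma\bar\theta|^2\le\gamma^2c_0/4$. Since $\mathbb E|\bar\theta|^2=\ell_0/\ell\ge c_0$, Cauchy–Schwarz yields $\mathbb E\langle\tilde y,\bar\theta\rangle\ge\gamma c_0/2$. Hence
$$\mathbb E\langle\tilde y,\theta\rangle\ge\tfrac12\gamma c_0K\sqrt b\ge\tfrac12\gamma c_0\sqrt{C_0}\,K^2 .$$
This contradicts (4) when $C_0$ is a large enough constant. ∎

## 5 Conclusion

For learners that train on the empirical risk, the exponent $1/4$ of Sekhari et al. is optimal, and even quasi-polynomial memory does not change it. For large Lipschitz constants the same holds for all learners.

Three limitations remain. Our bounds match the Newton step only for constant $\varepsilon$ and up to logarithmic factors. The capacity of unrestricted schemes is not determined for $1\ll L\ll d^{3/4}$. Finally, the hard examples are too large to store individually. The theorem of Sekhari et al. covers such examples, but our results do not limit special families such as generalized linear models.

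## A Standard facts

**The code.** Take $k=\lceil8\ln(4R)\rceil$ random characters of $G$. By Hoeffding's inequality and a union bound, with positive probability their average lies in $[-1/2,1/2]$ at every $c\ne0$. This gives the vectors $z_c$.

**The frame.** Dvoretzky's theorem for $\ell_1$ (Figiel et al., 1977) gives a constant $c_0>0$ with the following property. For large $\ell$, some subspace of $\mathbb R^\ell$ of dimension at least $c_0\ell$ satisfies $\|u\|_1\ge0.7\sqrt\ell\,|u|$. Any $\ell/4$ coordinates contribute at most $0.5\sqrt\ell\,|u|$ to $\|u\|_1$, so the others have Euclidean norm at least $|u|/5$. Let the columns of $Q$ be an orthonormal basis of this subspace.

**Concentration.** A standard Gaussian $\ell\times b$ matrix with $\ell\le b$ has operator norm at most $3\sqrt b$, except with probability $e^{-b/2}$. A uniform unit vector in $\mathbb R^{b-1}$ has inner product above $1/4$ with a fixed unit vector with probability at most $e^{-(b-1)/32}$.

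**Indexing.** Let $(\xi_c)_{c\in G}$ be i.i.d. and independent of side information $X$. Let $\mathsf m$ be an $s$-bit randomized function of $(X,\xi)$, and let $c$ be uniform and independent of everything else. The chain rule gives $I(\xi_c;X,c,\mathsf m)\le s/R$. By Pinsker's inequality, replacing $\xi_c$ with an independent copy changes the law of $(X,c,\mathsf m,\xi_c)$ by at most $\sqrt{s/R}$ in total variation.

## B Missing proofs from Section 3

### B.1 Proof of Lemma 1

Store the empirical minimizer $\hat w$ with the gradient and Hessian of $\widehat F_S$ there. Subtracting the contributions of $U$ gives the second-order Taylor polynomial $P$ of $\widehat F_{S\setminus U}$ at $\hat w$. Let $\bar w$ minimize $P$ on $\mathcal W$, and let $w'$ minimize $\widehat F_{S\setminus U}$. The two optimality conditions give
$$\lambda|w'-\bar w|^2\le\langle\nabla P(w')-\nabla\widehat F_{S\setminus U}(w'),\,w'-\bar w\rangle\le\tfrac M2|w'-\hat w|^2\,|w'-\bar w|.$$
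The stability bound $|w'-\hat w|\le2Lm/(\lambda n)$ (Sekhari et al., 2021, Lemma 6) implies $|w'-\bar w|\le\Delta:=2ML^2m^2/(\lambda^3n^2)$.

Add Gaussian noise of scale $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to $\bar w$ and project onto $\mathcal W$. The Gaussian mechanism gives the unlearning guarantee, and the scheme is risk-based.

At an interior minimizer $w^*$ we have $\lambda^2\mathbb E|\hat w-w^*|^2\le\mathbb E|\nabla\widehat F_S(w^*)|^2\le L^2/n$. By smoothness, the excess risk is
$$O\Big(\frac{L^2}n+\frac{L^2m^2}{n^2}+\frac{d\log(1/\delta)L^4m^4}{\varepsilon^2n^4}\Big),$$
which gives the stated capacity. At that capacity, rounding the stored numbers to logarithmically many bits changes $\Delta$ by a constant factor. ∎

### B.2 Proof of Theorem 2

**The loss.** Let $R$ be the least power of two with $R\ge100s$, and take the code of Appendix A. Put $N=\lfloor d/(k+1)\rfloor$ and $r=C_1N^{-1/4}$ for a large constant $C_1$. We may assume $r\le1$: for $s\ge2$ this follows from $s\le2^{d/C}$, and when $d=s=1$ a single bit cannot give the required accuracy even without deletions.

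Write $w=(x_i,y_i)_{i\le N}$ with $x_i\in\mathbb R^k$ and $y_i\in\mathbb R$, ignoring leftover coordinates. Let $\mathcal W$ be the ball of radius $2r\sqrt N\le L/4$. For signs $\xi_{i,c}$, put
$$h_\xi(w)=\gamma r^2\sum_{i,c}\xi_{i,c}\,y_i\,\chi\Big(\frac{(x_i-rz_c,\ y_i)}r\Big).$$
Within a block the bumps have disjoint supports. The first three derivatives of $h_\xi$ are thus $O(\gamma r^2\sqrt N)$, $O(\gamma r)$ and $O(\gamma)$.

The examples are the functions $th_\xi$ with $0\le t\le2$, and the linear functions of slope at most $L/2$. For a small constant $\gamma$, the loss $f(w,h)=\frac12|w|^2-h(w)$ satisfies Assumption 1.

**The retained data.** Let $m$ be the least multiple of $k$ with $m\ge2nr\sqrt k/L$. Then $m\le4nr\sqrt k/L$, so it suffices to rule out $m$ deletions. Since $L\ge Cd^{3/4}$, we also have $Nm\le n/4$.

Put $n'=n-m$, and draw $\xi$ and $c_1,\dots,c_N\in G$ uniformly. For each $i\le N$ and $t\le k$, the dataset $S'$ contains $m/k$ copies of
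$$\frac{n'r\sqrt k}m\,\mathrm{sign}(z_{c_i,t})\,x_{i,t}.$$
Its other $n'-Nm$ examples equal $\frac{n'}{n'-Nm}h_\xi$, and it is uniformly shuffled. Its empirical risk is $\frac12|w|^2-r\sum_i\langle z_{c_i},x_i\rangle-h_\xi(w)$. This is minimized at the interior point $x_i=rz_{c_i}$, $y_i=\gamma r^2\xi_{i,c_i}$. Say that a model *errs at $i$* if $y_i\xi_{i,c_i}\le0$.

**The reference model errs.** Add to $S'$ the negatives of its $m$ linear examples in block $i$, and shuffle. The resulting dataset is independent of $c_i$. The request to delete the added examples is determined by $c_i$ and the shuffle. By indexing, the released model errs at $i$ with probability at least $0.4$. Hence the reference model of $S'$ errs at $i$ with probability at least $(0.4-\delta)/e\ge0.14$.

**From reference to risk.** Let $\mathcal D$ be uniform on $S'$ and draw $S\sim\mathcal D^n$. There are at most $d+1$ distinct examples, each occurring at least $m/k$ times in $S'$. By a Chernoff bound, $S$ fails to contain $S'$ as a multiset with probability at most
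$$(d+1)e^{-m^3/(2n^2k)}\le(d+1)e^{-L/2}\le1/2.$$
When it does contain $S'$, delete uniformly chosen surplus copies. This leaves a uniformly shuffled $S'$. The released model therefore errs at $i$ with probability at least $\frac12(0.14-\delta)/e\ge0.02$.

Summing over $i$, the excess risk averaged over instances is at least $\frac14\cdot0.02\,N\gamma^2r^4=\gamma^2C_1^4/200$. This exceeds $0.01$ for large $C_1$. ∎

## C Missing details from Section 4

### C.1 Proof of Lemma 2

Given $p_i(o)$, the branches of the root in different directions are i.i.d., and a level move permutes them. For a row move, the points $p_i((0,c'))$, $c'\in G$, equal $rOz_{c'}$ for a uniform isometry $O$. Translating $c'$ composes $O$ with a diagonal sign matrix, which preserves its law. The subtrees $\{(0,c')v\}_v$ grow independently from these points by the same rule. The labels of a move are i.i.d., so $\omega^{\mu,c}$ has the law of $\omega$.

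For separation, consider distinct sites $v'$ and $v=v^-(a,c)$, where $v'$ is no longer than $v$. If $v'$ equals $v^-$ or some $v^-(a,c')$, their inner product is at most $r^2/2$. Otherwise, given $p_i(v')$ and $p_i(v^-)$,
$$p_i(v)=t\,p_i(v^-)+r\sqrt{1-t^2}\,u,$$
where $|t|\le1/2$ and $u$ is a uniform unit vector orthogonal to $p_i(v^-)$. Except with probability $e^{-(b-1)/32}$, the inner product is then at most $3r^2/4$, and the distance exceeds $r/2$. There are $R^{O(\ell)}$ pairs to check.

For a fixed selection of rows from the sets $\Xi_i$, the columns are i.i.d. Gaussian. Their covariance is block diagonal, and each block is $1$ or a principal submatrix of $QQ^\top$. It is therefore at most $I$, and the norm bound of Appendix A applies, as it does to $\theta$. There are $(3R)^\ell$ selections. For large $C_0$, all the failure probabilities sum to at most $1/R\le1/d$. ∎

### C.2 Cutoffs

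By a *cutoff* we now mean any expression of the form (1), with centers $\pi_i$ in place of $p_i(o)$. At most two rows may be *muted*, meaning that their bump is replaced by $0$. We require $|\pi_i|\le r$ in muted rows and $|\pi_i|=r$ in the others.

**Lemma 7.** Every cutoff has $C^3$ norm $O(1)$ and is affine in the center of a muted row. Changing the center of one row, or muting it, changes the cutoff by $O(r)$ in $C^3$ norm.

**Proof.** The factor $\beta$ is multi-affine in the means $t_i=\langle x_i,\pi_i\rangle/(2r^2)$. Its derivative in $j\le4$ distinct means is an expected finite difference of $\Phi$ with step $4/\ell$, so it is $O(\ell^{-j})$. Along a unit direction, $\sum_i|\dot t_i|\le\ell/2$. Hence $\|\beta\|_{C^3}=O(1)$ and $\|\partial\beta/\partial t_i\|_{C^3}=O(r^2)$. Changing $\pi_i$ changes $t_i$ by a function of $C^3$ norm $O(1/r)$, and so changes $\beta$ by $O(r)$.

It remains to show that the cutoff is within $e^{-\Omega(\ell)}$ of $\beta$ in $C^3$ norm. Wherever the factor $\Psi$ is not locally $1$, at least $0.05\ell-2$ unmuted rows have $|x_i-\pi_i|\ge r/10$. The identity $2\langle x_i,\pi_i\rangle=|x_i|^2+|\pi_i|^2-|x_i-\pi_i|^2$ then gives $\sum_i\langle x_i,\pi_i\rangle\le1-2.2\cdot10^{-4}$.

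This sum is the mean of the argument of $\Phi$. By Hoeffding's inequality, $\beta$ and its first three derivatives are $e^{-\Omega(\ell)}$ at such points. The derivatives of the factor $\Psi$ are polynomial in $\ell$. ∎

### C.3 Local estimates

Let $\omega$ be good. Fix a point $(x,y)\in\mathcal W$ and a unit direction $(\dot x,\dot y)$. Write $\partial$ for a derivative of order at most $3$ at this point in this direction.

Let $v_i$ be the site with at most $K+1$ letters whose cell contains $x_i$. Put $\chi_i=\chi_{i,v_i}$ and $u_i^0=\mathrm{wt}(v_i)$. If there is no such site, put $\chi_i=0$ and $u^0_i=0$.

Every cutoff used below differs from $\phi$ in at most two rows. On its support, at least $0.8\ell-2\ge3\ell/4$ rows have $\chi_{i,o}\ge1/2$. We may assume that $3\ell/4$ rows have this property at $x$, since otherwise all our functions vanish near $x$.

For $u\in\mathbb C^\ell$, put
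$$\Lambda_u=\mathrm{diag}(u_i\chi_i),\qquad X_u=\Lambda_uQ(Q^\top\Lambda_uQ)^{-1}.$$
At $x$ we have $Q^\top\Lambda_{u^0}Q\succeq I/50$. The inverse thus has norm at most $100$ whenever $\|u-u^0\|_\infty\le1/100$.

Let $\sigma=(\sigma_{i,\zeta})_{i\in[\ell],\,\zeta\in\Xi_i}$ be an array of complex $C^3$ functions of $x$. Define
$$|\sigma_i|=\sum_{\zeta\in\Xi_i}\|\sigma_{i,\zeta}\|_{C^3},\qquad \mathcal N(u,\sigma)=\frac{r^2}{\sqrt b}\sum_i\sum_{\zeta\in\Xi_i}\sigma_{i,\zeta}\,\zeta^\top(X_uy)_i .$$

**Lemma 8.** If $\|u-u^0\|_\infty\le1/100$, then $|\partial\mathcal N(u,\sigma)|=O(\max_i|\sigma_i|)$.

**Proof.** By scaling and convexity, we may assume that each row uses a single $\zeta$, with a coefficient of $C^3$ norm at most $1$. Then $\mathcal N=r^2b^{-1/2}\,\mathrm{tr}(E^\top Xy)$. Here $\|E\|_{\rm op}\le3\sqrt b$ and $X=DX_u$, with $D$ the diagonal matrix of coefficients.

Let $\|\cdot\|_{q}$ denote the Schatten $q$-norm. For a matrix function $Z$ with derivatives $Z^{(j)}$ along our direction, set
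$$[Z]=\sum_{j=0}^3\frac{r^j}{j!}\,\|Z^{(j)}\|_{3/j},$$
using the operator norm for $j=0$. The Leibniz rule and Hölder's inequality give $[ZZ']\le[Z][Z']$. They also show that $[Z^{-1}]=O(1)$ when $[Z]$ and $\|Z^{-1}\|_{\rm op}$ are $O(1)$.

We have $|\chi_i^{(j)}|=O((|\dot x_i|/r)^j)$ and $\sum_i|\dot x_i|^3\le1$, so $[\Lambda_u]=O(1)$. Also $[D]=O(1)$, because $r^j\ell^{j/3}\le1$. Hence $[X]=O(1)$.

The $j$-th derivative of $\mathcal N$ has two terms. The term containing $y$ is
$$O\big(r^3\|X^{(j)}\|_1\big)=O\big(r^3\ell^{1-j/3}r^{-j}\big)=O(r^{1-j/3}).$$
The term containing $\dot y$ is $O(r^2\|X^{(j-1)}\|_2)$. This is $O(r)$, $O(r^{2/3})$ and $O(1)$ for $j=1,2,3$ respectively. ∎

To sum many perturbations we use an averaging argument of Aron and Globevnik (1989).

**Lemma 9.** Let $\Theta$ be holomorphic and bounded by $B$ on the polydisc of radius $\rho\ge2$. For signs $\eta_\alpha$ and coordinate vectors $\mathbf 1_\alpha$,
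$$\Big|\sum_\alpha\eta_\alpha\big(\Theta(\mathbf 1_\alpha)-\Theta(0)\big)\Big|\le\frac B{\rho-1}.$$

**Proof.** By Cauchy's estimate, the homogeneous part $\Theta_j$ of degree $j$ is bounded by $B\rho^{-j}$ on the unit polydisc. Let the $t_\alpha$ be independent uniform $j$-th roots of $\eta_\alpha$. Monomials of degree $j$ in two or more variables have mean zero, so $\mathbb E\,\Theta_j(t)=\sum_\alpha\eta_\alpha\Theta_j(\mathbf 1_\alpha)$. Sum over $j\ge1$. ∎

A *state* $\mathsf s=(u,(g^\alpha,\sigma^\alpha)_\alpha)$, with $u,g^\alpha\in\mathbb C^\ell$ and $\alpha$ in a finite set, defines the function
$$\mathcal G(\mathsf s)=\sum_\alpha\mathcal N(u+g^\alpha,\sigma^\alpha).$$
We measure its $i$-th row by $\|\mathsf s_i\|=|u_i|+\sum_\alpha(|g_i^\alpha|+|\sigma_i^\alpha|)$. Call $\mathsf s$ *tame* if, for every $i$,
$$|u_i-u_i^0|+\sum_\alpha|g_i^\alpha|=O(r)\qquad\text{and}\qquad\sum_\alpha|\sigma_i^\alpha|=O(1).$$

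**Lemma 10.** If $\mathsf s$ is tame, then $|\partial\mathcal G(\mathsf s)|=O(1)$. If in addition $\sum_c\|\mathsf s^c_i-\mathsf s_i\|=O(r)$ for every $i$, then
$$\Big|\sum_c\pm\,\partial\big(\mathcal G(\mathsf s^c)-\mathcal G(\mathsf s)\big)\Big|=O(r).$$

**Proof.** Consider the larger region of states with $|u_i-u^0_i|+2\sum_\alpha|g_i^\alpha|\le1/100$ and $\sum_\alpha|\sigma_i^\alpha|=O(1)$. For such a state, apply Lemmas 8 and 9 with $\rho=2$ to
$$\Theta(t)=\partial\mathcal N\Big(u+\sum_\alpha t_\alpha g^\alpha,\ \sum_\alpha t_\alpha\sigma^\alpha\Big).$$
Since $\Theta(0)=0$, this gives $|\partial\mathcal G|=O(1)$ throughout the region.

The state $\mathsf s+\sum_ct_c(\mathsf s^c-\mathsf s)$ remains in this region for $t$ in a polydisc of radius $\Omega(1/r)$. A second application of Lemma 9 gives the last claim. ∎

### C.4 Proof of Lemma 3

**Local form.** The $\theta$-term of (3) is $\phi\langle\bar\theta,y\rangle$ with $|\bar\theta|\le3$, so Lemma 7 controls it. We write each of the three families $\sum_iH^i_\omega$, $H_\omega^{\rm even}$ and $H_\omega^{\rm odd}$ as $\mathcal G$ of a tame state near $x$. Note that after a move acts on row $i$, the cell containing $x_i$ belongs to the site $\tau_{\mu,c}v_i$.

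- *Row family.* Only $c=\mathrm{col}(v_i)$ contributes to $H_\omega^i$. Take $u=u^0$ and one term $\alpha=i$ per row. The vector $g^i$ has the single entry $\mathrm{wt}(\tau_{i,c}v_i)-u_i$ in position $i$. The array $\sigma^i$ has a single entry, at $\xi_{i,c}$. This entry is the cutoff $\phi$ of $p^{i,c}$ if $\tau_{i,c}v_i=o$, and is $\phi_i$ otherwise.
- *Level family $\mu'$.* Index the terms by $\alpha\in G$. The weight $\mathrm{wt}(\tau_{\mu',\alpha}v_i)$ takes one value $u_i$ for all but at most one $\alpha$. Let $g_i^\alpha$ be its deviation from $u_i$. At most one $\alpha$ gives $\tau_{\mu',\alpha}v_i$ a positive level of parity $\mu'$. For this $\alpha$, the coefficient of $\xi_{\mu',\alpha}^\top q_i$ is $r\phi_i^{\rm lev}$. Thus $\sum_\alpha|\sigma_i^\alpha|=O(r)$.

Lemma 10 gives $\|H_\omega\|_{C^3}=O(1)$. The same description applies to
$$V^c:=H_{\omega^{\mu,c}}-H^\mu_\omega,$$
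with the sites renamed by the move and the terms of $\mu$ omitted. In particular, $V^c$ does not involve $\xi_{\mu,\cdot}$.

The state of row $i$ depends only on the cell containing $x_i$, and it enters $\mathcal G$ only through products with that cell's bump. Any rule that assigns a row state to each cell in this way therefore defines a single smooth function on $\mathcal W$. The definitions below use only separation. Goodness is needed only for the norm bounds.

**Level moves.** The roots stay in place, so $\phi$, the $\phi_i$ and the $\theta$-term do not depend on $c$. We claim that each row has the same state in $V^c$ for all but at most one $c$.

This is clear if the move fixes $v_i$. Otherwise the first direction of $v_i$ is $(0^{j-1},c',a')\in\mathcal A_j$, with $j$ of parity $\mu$. For all $c\ne c'$, the site $\tau_{\mu,c}v_i$ has level $j-1$, a nonzero first direction, the same color and the same later letters. This determines its state in the row family. If $j=1$, the other level move fixes this site. If $j\ge2$, the other level move gives it level $j-1$ for $\alpha=0$ and level $j-2$ for $\alpha\ne0$. This determines its state in the other level family and proves the claim.

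The exceptional state differs from the common one by $O(r)$. For weights and level coefficients this is immediate. For the row coefficient it follows from Lemma 7, since the color is unchanged.

Define $V$ by giving every row its common state, and put $J=0$ and $B_c=V^c-V$. Lemma 10 gives $\|\sum_c\pm B_c\|_{C^3}=O(r)$.

**Row moves.** Let $\mu=i$. In $\omega^{i,c}$, the root of row $i$ is at $rOz_c$ for a fixed isometry $O$. The states of the other rows depend on $c$ only through the center and bump of row $i$ in the cutoffs.

Write $v_i=(0,c')v$, and call $c$ *generic* if $c\notin\{c',\mathrm{col}(v_i)\}$. If $x_i$ lies in no cell, every $c$ is generic. For generic $c$, the new root bump vanishes near $x$. The site $(0,c'+c)v$ then has level $K$, nonzero color and later letters $v$. So the state of row $i$ also depends on a generic $c$ only through the center $rOz_c$.

For $|z|\le1$, define $V(z)$ by using this generic state in every cell of row $i$, and by muting row $i$ with center $rOz$ in every cutoff. By Lemma 7, $V(z)$ is affine in $z$. Put
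$$V=V(0),\qquad J(z)=V(z)-V(0),\qquad B_c=V^c-V(z_c).$$
Lemmas 7 and 10 give $\|J(z)\|_{C^3}=O(r|z|)$. Near $x$, the function $B_c$ vanishes for generic $c$. For the at most two other values of $c$, the row states and cutoffs of $V^c$ and $V(z_c)$ differ by $O(r)$, so $|\partial B_c|=O(r)$. Hence $\|\sum_c\pm B_c\|_{C^3}=O(r)$. ∎

### C.5 Proof of Lemma 4

By Lemma 3,
$$h_{\omega^{\mu,c}}=h^-+J'(z_c)+\gamma B_c .$$
Here $J'(z)=\langle rOz,x_i\rangle+\gamma J(z)$ for row move $i$, and $J'=0$ for a level move. The function $h^-$ does not depend on $c$. It is a linear function of slope at most $1$ plus a function of $C^3$ norm $O(\gamma)$.

The dataset has three parts.

1. For each $t\in[k]$ and sign $\eta$, take $m_0/k$ copies of $-\eta\frac{n'\sqrt k}{m_0}J'(\mathbf 1_t)$. The request $U_c$ contains those with $\eta=\mathrm{sign}(z_{c,t})$. There are $m_0$ of them, and they sum to $-n'J'(z_c)$.
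2. For each $t\in G$ and sign $\eta$, take $m_0/R$ copies of $-\eta\frac{n'}{m_0}\sum_{c'}(-1)^{\langle c',t\rangle}\gamma B_{c'}$. The request $U_c$ contains those with $\eta=(-1)^{\langle c,t\rangle}$. There are $m_0$ of them, and by orthogonality of characters they sum to $-n'\gamma B_c$.
3. The remaining $n-4m_0\ge n/2$ examples all equal $\frac{n'}{n-4m_0}h^-$.

The first two parts each sum to zero, so $S\setminus U_c$ sums to $n'h_{\omega^{\mu,c}}$. Since $m_0\ge nr\sqrt k$, every example is a linear function of slope at most $2$ plus a function of $C^3$ norm $O(\gamma)$. It therefore lies in $\mathcal Z$ for small $\gamma$. Only the third part involves $\xi_{\mu,\cdot}$. ∎

### C.6 Proof of Lemma 5

Near $x^*$, every $x_i$ lies in the flat part of its root cell. There $\Lambda=I$, and the only labels that contribute are the $\xi_{i,0}$. Thus
$$H_\omega=\phi(x)\langle g,y\rangle,\qquad g=\bar\theta+\frac{r^2}{\sqrt b}\sum_iq_i\xi_{i,0}^\top .$$
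Goodness gives $\|g\|_{\rm op}\le4r$ and $|g-\bar\theta|\le3r$.

At $x^*$, the argument of $\Phi$ has mean $1$. By Hoeffding's inequality, $1-\phi(x^*)$ and $|\nabla\phi(x^*)|$ are $e^{-\Omega(\ell)}$. So is the gradient of $\frac12|w|^2-h_\omega$ at $(x^*,\gamma g)$. By strong convexity, the minimizer is within $e^{-\Omega(\ell)}$ of this point, which is at distance $\Omega(r)$ from the boundary. ∎

### C.7 Proof of Lemma 6

Draw $\omega$ and an independent uniform $c\in G$. Train on the dataset of Lemma 4, request $U_c$, and let $y'$ be the $y$-part of the released model. If $\omega$ is bad, use a fixed memory string instead. If $U_c$ is undefined or contains a function outside $\mathcal Z$, put $y'=0$.

Then $y'$ is a randomized function of the memory, of $c$, and of the part of $\omega$ other than $\xi_{\mu,\cdot}$. By indexing, $(y',\xi_{\mu,c})$ is within total variation $d^{-1/2}$ of a pair whose second entry is an independent standard Gaussian array.

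For good $\omega$, the dataset $S\setminus U_c$ has the same size and empirical risk as $n'$ copies of $h_{\omega^{\mu,c}}$. Because the scheme is risk-based, the two have the same reference law. Moreover, $\omega^{\mu,c}$ has the law of $\omega$, and its label of index $(\mu,0)$ is $\xi_{\mu,c}$. The unlearning guarantee therefore gives, for every event $E$,
$$\Pr[(\tilde y,\xi_{\mu,0})\in E]\le e\Pr[(y',\xi_{\mu,c})\in E]+\delta+1/d .$$
It follows that for $t>0$,
$$\Pr\big[\langle g(\tilde y),\xi_{\mu,0}\rangle>t\big]\le e\Pr[N(0,1)>t]+5/\sqrt d .$$

Integrate this over $0<t<\sqrt d$. The range $t\ge\sqrt d$ contributes at most $\mathbb E(|\xi_{\mu,0}|-\sqrt d)_+\le1$, since $\xi_{\mu,0}$ has at most $d$ entries. The total is at most $e/\sqrt{2\pi}+5+1\le8$. ∎
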